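# Approximate Group Fairness at Every Node Using Oblique Decision Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair online learners built on oblique decision forests impose their constraints at individual nodes. We ask what it costs to make every step of a randomized binary classifier fair, rather than only its output. Call a model with sigmoid gates *locally fair* if all groups cross each of its edges at the same rate, up to a factor $e^\epsilon$. For trees and forests the cost can be total. On one two-group population, a height-two tree has exact demographic parity and nearly perfect accuracy, but every locally fair forest has accuracy at most $1/2+\sqrt\epsilon$. Our main result is that this cost disappears when paths may merge. Any forest or decision graph with $s$ nodes and gates satisfying $|w^\top x|\le R$ can be approximated by a graph of size $\mathrm{poly}(s,R,1/\epsilon)$ in which each edge reveals essentially no more than the final decision. The construction uses no data, and it is locally fair for every population on which the original model has demographic parity. Making any $k$ edges jointly fair is possible in quasi-polynomial size. With polynomially many groups and inverse-polynomial $\epsilon$, we prove a matching quasi-polynomial lower bound already for $k=2$.

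## 1 Introduction

Demographic parity constrains the output of a model and says nothing about how that output is reached. The optimal fair classifier that does not observe the protected attribute shifts its threshold by a prediction of that attribute (Lipton et al., 2018; Hou & Zhang, 2024). Networks trained for parity have been found to encode the attribute internally (Lohaus et al., 2022). This suggests that an accurate and fair model must separate the groups at some point in its computation.

Basu Roy Chowdhury et al. (2024) build on the opposite premise. Their online learner, Aranyani, is a forest of soft oblique trees that penalizes disparity at every node, using running statistics in place of stored samples. They note that trees can be less expressive than fully connected networks, and they ask whether graph-based models could do better. A basic question underlies their design: *can a model be fair at every node and still be as accurate as one that is fair only at its output?*

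In this paper, we show that graphs can and trees in general cannot. We measure fairness by traffic: all groups should use an edge, or a set of edges, with the same probability up to a factor $e^\epsilon$. Suppose a forest or graph has demographic parity, $s$ nodes, and sigmoid gates with $|w^\top x|\le R$. Let $n=\max\{s,R,k,1/\epsilon\}$. The table gives the cost of matching its predictions within $O(\epsilon)$.

| What must be fair | Graph size that suffices | Obstruction |
|---|---|---|
| Each edge ($k=1$) | $n^{O(1)}$ | $\epsilon=0$ can force accuracy $1/2$ |
| Any $k\ge2$ edges jointly | $n^{O(\log n)}$ | $n^{\Omega(\log n)}$ for $k=2$, with polynomially many groups |
| The whole path, as in a tree | none in general | accuracy at most $1/2+\sqrt\epsilon$, with two groups |

The first row extends to constant-depth ReLU networks with polynomially bounded weights and bounded inputs. It settles the expressiveness part of the question above. We do not address how to train such graphs by gradient descent.

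The rest of the paper proceeds as follows: (a) we define soft oblique decision graphs (Section 2), (b) we formalize local fairness and describe the construction (Section 3), (c) we state the upper and lower bounds (Section 4), and (d) we discuss earlier work and the techniques we borrow (Section 5). Proofs are in Appendix A.

## 2 Oblique Decision Graphs

Let $\sigma(u)=1/(1+e^{-u})$, and let inputs range over a set $\mathcal X\subseteq\mathbb R^d$.

**Definition 1 (Soft-routed oblique decision graph).** A graph $G$ is a finite directed acyclic graph with a root and two sinks, *accept* and *reject*. Each internal node $v$ has parameters $(w_v,b_v)$ and two outgoing edges, which may share a head. On input $x$, a walk starts at the root. It leaves $v$ by the first edge with probability $\sigma(w_v^\top x+b_v)$, and by the second otherwise. We write $G(x)$ for the probability of acceptance, and $p_S(x)$ for the probability that the walk uses every edge of a set $S$.

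The *size* of $G$ is its number of nodes, and its *height* is the length of its longest path. It has *scale* at most $R$ if $|w_v^\top x|\le R$ for all $v$ and all $x\in\mathcal X$. Biases are unrestricted.

Gates with $w_v=0$ implement arbitrary finite random choices. A *tree* is a graph in which each internal node has at most one incoming edge. A soft-routed forest with leaf values in $[0,1]$ is a tree in this sense: choose a member at random, walk to a leaf, and accept with the probability stored there.

## 3 Discreet Decision Graphs

### 3.1 Problem Formulation

A *population* is a family of distributions $P_a$ on $\mathcal X$, one for each group $a$. Write $\mathbb E_a$ for expectation under $P_a$, and let $\mathrm{DP}(F)=\max_{a,a'}|\mathbb E_aF-\mathbb E_{a'}F|$. A function $q\ge0$ is *$\epsilon$-balanced* if $\mathbb E_aq\le e^\epsilon\,\mathbb E_{a'}q$ for all $a,a'$. Sums of $\epsilon$-balanced functions are $\epsilon$-balanced.

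**Definition 2 (Local fairness).** A graph is *$(k,\epsilon)$-fair* if $p_S$ is $\epsilon$-balanced whenever $|S|\le k$.

In a $(1,\epsilon)$-fair graph, the people who pass through any node or edge have nearly the group composition of the whole population. The case $k=\infty$ asks the same of entire paths. In a tree, an edge determines the path leading to it, so all values of $k$ give the same notion. The tolerance is multiplicative because an additive one could be met by splitting any model into $1/\epsilon$ copies.

Aranyani constrains a different quantity: the mean output of each gate over a whole group, whether or not its members reach that gate. That constraint does not imply parity. For example, if $x$ is uniform on $\{\pm1\}^2$ and the group is $x_1x_2$, a tree that reads the two coordinates satisfies it and recovers the group. The graphs we construct satisfy both constraints. Our lower bounds concern Definition 2.

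We obtain local fairness from a property that does not mention groups.

**Definition 3 (Discreet graph).** A graph is *$(k,\epsilon)$-discreet for* $g:\mathcal X\to[0,1]$ if, for every $S$ with $|S|\le k$, there are $\alpha,\beta\ge0$ such that
$$
p_S(x)=e^{\pm\epsilon}\big(\alpha\, g(x)+\beta\,(1-g(x))\big)\qquad\text{for all }x\in\mathcal X. \tag{1}
$$
Here $e^{\pm\epsilon}$ denotes a factor in $[e^{-\epsilon},e^\epsilon]$.

Up to this factor, whether the walk uses $S$ can be simulated from a single decision drawn with acceptance probability $g(x)$.

### 3.2 Offline Setting

Let $F$ be a trained model and put $g=\epsilon+(1-2\epsilon)F$. Estimating $g(x)$ and then tossing a coin would not be discreet. The distribution of $g(x)$ can differ between groups even when its mean does not.

Instead, imagine that a decision $Y\in\{\pm1\}$ has already been drawn with $\Pr[Y=1]=g(x)$. Suppose we observe independent signs of mean $\delta Y$, for a small $\delta$. A sequence $b$ of signs then has probability
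$$
g(x)\prod_i\frac{1+\delta b_i}2+(1-g(x))\prod_i\frac{1-\delta b_i}2, \tag{2}
$$
which has the form required by (1). We can generate the sequence without drawing $Y$. By Bayes' rule, if the signs so far sum to $j$, the next one has mean $\delta\mu_j(F(x))$, where
$$
\mu_j(F)=\tanh\Big(\tfrac12\ln\tfrac{g}{1-g}+\tfrac j2\ln\tfrac{1+\delta}{1-\delta}\Big).
$$
Each $\mu_j:[0,1]\to[-1,1]$ is $(1/\epsilon)$-Lipschitz.

A *coin* is a graph whose two outcomes are read as $\pm1$. Given coins $C_j$, the *counter graph* starts at $j=0$ and, for $N$ rounds, adds the outcome of a fresh copy of $C_j$ to $j$. It accepts if the final value is positive. Between rounds, it keeps only the round number and $j$.

It remains to build coins of mean close to $\delta\mu_j(F(x))$ whose interiors reveal almost nothing about $x$. We give two constructions. The first computes reversibly, starting from an almost uniformly random state. The second never holds more than a faint signal about any intermediate value.

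### 3.3 Online Setting

The construction uses only $F$, a bound on its scale, and the parameters $k$ and $\epsilon$. It needs no samples or group labels. An online learner whose feedback does not depend on its decisions can therefore train $F_t$ as usual and deploy the corresponding graph $G_t$. By Theorem 1 below, each acceptance probability changes by at most $2\epsilon$. By Corollary 1, $G_t$ is locally fair on any population where $F_t$ is fair.

## 4 Theoretical Analysis

Throughout, $0<\epsilon\le1/4$, and $F$ is a graph of size $s$ and scale at most $R$, with $R\ge1$. The *spread* of a function $q\ge0$ is the least $\lambda\ge0$ such that $q(x)\le e^\lambda q(x')$ for all $x,x'\in\mathcal X$.

We first show that the counter tolerates small errors in its coins (proof in Appendix A.2).

**Lemma 1 (Counter).** *Let $0<\delta\le1/4$, $N=\lceil2\delta^{-2}\ln(2/\epsilon)\rceil$ and $\zeta=\epsilon/(4N\delta)$. Suppose each $C_j$ has mean within $\delta\zeta$ of $\delta\mu_j(F(x))$ on $\mathcal X$. Then the counter graph $G$ satisfies $|G-F|\le2\epsilon$ on $\mathcal X$, and each outcome sequence has probability $e^{\pm\epsilon/2}$ times (2).*

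Next, we supply the coins (proofs in Appendices A.3 and A.4). In both lemmas, $\mu:[0,1]\to[-1,1]$ is $L$-Lipschitz with $L\ge1$, $0<\delta\le1/4$, $0<\zeta\le1$, and $n=\max\{s,R,L,1/\delta,1/\zeta\}$.

**Lemma 2 (Masked Coin).** *There is a coin of size $n^{O(1)}$ and scale at most $\delta$ whose mean is within $\delta\zeta$ of $\delta\mu(F(x))$ on $\mathcal X$. For each of its edges $e$, the function $p_{\{e\}}$ has spread at most $3\delta$.*

**Lemma 3 (Nested Coin).** *If $1/\delta$ is an integer, there is a coin of size $n^{O(\log n)}$ and scale at most $2\delta$ whose mean is within $\delta\zeta$ of $\delta\mu(F(x))$ on $\mathcal X$. For every edge set $S$, the probability of using $S$, conditioned on either outcome, has spread $O(|S|\,\delta\log^3n)$.*

These lemmas give our main result (proof in Appendix A.5).

**Theorem 1 (Discreet Simulation).** *Let $k\ge1$ and $n=\max\{s,R,k,1/\epsilon\}$. There is a graph $G$ of scale at most $\epsilon$ that satisfies $|G-F|\le2\epsilon$ on $\mathcal X$ and is $(k,\epsilon)$-discreet for $g=\epsilon+(1-2\epsilon)F$. Its size is $n^{O(1)}$ for $k=1$, and $n^{O(\log n)}$ for general $k$.*

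**Corollary 1 (Local Fairness).**

*(a) For every population, $G$ is $\big(k,\,2\epsilon+\mathrm{DP}(F)/r\big)$-fair, where $r=\min_a\min\{\mathbb E_ag,1-\mathbb E_ag\}\ge\epsilon$.*

*(b) Let $f$ be a fully connected ReLU network of depth $h$ on $[-1,1]^d$, with output clipped to $[0,1]$. Suppose its dimension, width and parameter magnitudes are at most $m$. There is a graph of size $(m/\epsilon)^{O(h^2)}$, uniformly within $3\epsilon$ of $f$, that is $(1,3\epsilon)$-fair for every population with $\mathrm{DP}(f)=0$.*

The size in Theorem 1 does not depend on the dimension or the number of groups. The same graph serves every protected attribute. Conditioning the population on the label gives the corresponding statement for equalized odds. Since the scale is at most $\epsilon$, every gate also meets Aranyani's node constraint with tolerance $\epsilon$.

The jump in size between $k=1$ and $k=2$ is unavoidable (proof in Appendix A.6). For even $K$, let $x_i=i/K\in\mathbb R$ have label $i\bmod2$, for $0\le i\le K$. Form $K$ groups, each uniform on two points: $\{x_i,x_1\}$ for even $i$, and $\{x_0,x_i\}$ for odd $i\ge3$. Predicting the label perfectly satisfies demographic parity.

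**Theorem 2 (Pairs of Edges).** *Let $K$ be even and sufficiently large, and let $0<\epsilon\le(\log_2K)^{-3}$. On this population, every $(2,\epsilon)$-fair graph with accuracy above $1/2+5\epsilon$ has height greater than*
$$
(1/\epsilon)^{\lfloor(\log_2K)/5\rfloor}.
$$
*For $\epsilon=1/K$, the smallest $(k,\epsilon)$-fair graph with accuracy at least $1-\epsilon$ has size $K^{O(1)}$ if $k=1$, and $K^{\Theta(\log K)}$ if $2\le k\le K$.*

This bound allows unlimited width and weights, and it allows the graph to be tailored to the population.

Finally, we show that Theorem 1 needs both merging paths and a positive tolerance (proof in Appendix A.7). Let the group $a\in\{0,1\}$ be uniform, and let $z$ be an independent standard Gaussian conditioned on $[-1,1]$. The input is $x=(a,z)$, and the label is $1$ exactly when $(2a-1)z>0$.

**Theorem 3 (Trees and Whole Paths).** *On this population:*

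*(a) Trees of height two attain $\mathrm{DP}=0$ with accuracy arbitrarily close to $1$. There is a $(1,\epsilon)$-fair graph of size $(1/\epsilon)^{O(1)}$ with accuracy at least $1-\epsilon$.*

*(b) Every $(\infty,\epsilon)$-fair graph has accuracy at most $1/2+\sqrt\epsilon$. This includes every $(1,\epsilon)$-fair tree or forest, of any size and scale.*

*(c) Every $(1,0)$-fair graph has accuracy $1/2$.*

## 5 Related Works

**Fairness inside a model.** Kamiran et al. (2010) and Zhang & Ntoutsi (2019) include fairness in the splitting criteria of decision trees. The closest work is Basu Roy Chowdhury et al. (2024), who bound the parity gap of a height-$h$ soft tree by $h2^h\epsilon$ under a strengthened node condition. We study the converse direction, from a fair output to fair nodes. Dwork & Ilvento (2019) show that fair components need not compose fairly. Emelianov et al. (2019) bound the price of imposing fairness at each stage of a selection process. Their stages are fixed, whereas we may redesign the computation. Aïvodji et al. (2019) show that an unfair model can be given fair-looking explanations. Theorem 1 gives a different limit on auditing: a model's internal use of group information can be hidden from every test of the group composition at a single node.

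**Private internal states.** Pan-privacy protects the memory of a streaming algorithm (Dwork et al., 2010), and one intrusion is known to differ from two (Amin et al., 2020). There, each record is read once. Here, one record is read many times, and everything about it except the decision must stay hidden. Private circuits (Ishai et al., 2003) protect against probes of a few wires, whereas a node of our graph is the entire state of the computation.

**Techniques.** The counter is a discrete form of stochastic localization (Eldan, 2013). Hiding a permutation program behind a random state goes back to Kilian (1988). Computing with arbitrary initial memory appears in Ambainis et al. (2006) and Buhrman et al. (2014). Lemma 2 also uses the sampling argument of Newman (1991), the spare-bit identity of Barenco et al. (1995), and the Euler tour of Lange et al. (2000). The booster in Lemma 3 is an approximate linear Bernoulli factory (cf. Nacu & Peres, 2005). The iteration behind Theorem 2 is inspired by error reduction for matrix products (Ahmadinejad et al., 2020; Chattopadhyay & Liao, 2024), which we use to prove a lower bound.

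## 6 Conclusion

Approximate fairness at every node can reduce an oblique forest to guessing. In a graph, it costs only a polynomial increase in size and an arbitrarily small change in predictions. Protecting pairs of edges raises the worst-case cost to quasi-polynomial, and protecting whole paths can be incompatible with any useful accuracy.

Our polynomials have large degree, so the construction is not a practical method. The guarantee concerns the position of the walk, while the gates still read the input. Two questions remain open: whether the lower bound for pairs holds with only two groups, and whether small locally fair graphs can be trained directly from node statistics.

## Appendix A. Theoretical Proofs

### A.1 Conventions and Standard Facts

All implied constants are absolute. We assume that the root is internal and that every internal node of a given graph is reachable. A procedure with finitely many states and steps defines a graph with one node for each pair (step, state). A deterministic step is a constant gate whose two edges share a head.

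Besides Hoeffding's inequality, its maximal form, and Wald's identity, we use the following facts.

- **Vapnik–Chervonenkis bound.** Suppose a class of $\{0,1\}$-valued functions realizes at most $V$ patterns on any $r$ points. For $r$ i.i.d. samples, the expected largest deviation between empirical and true means is $O(\sqrt{\log(2V)/r})$.
- **Bernstein approximation.** The degree-$r$ Bernstein polynomial of an $L$-Lipschitz function on $[-1,1]$ is within $L/\sqrt r$ of it. Its values lie in the convex hull of the function's range.
- **Prékopa–Leindler inequality** (Prékopa, 1973). If $f_0,f_1,f\ge0$ are integrable on $\mathbb R$ and $f(\frac{u+v}2)\ge\sqrt{f_0(u)f_1(v)}$ for all $u,v$, then $\int f\ge\sqrt{\int f_0\int f_1}$.

### A.2 Proof of Lemma 1

With exact coins, the outcomes have law (2), and each conditional outcome probability is at least $3/8$. The actual coins change each such probability by at most $\delta\zeta/2$, which is a relative error of at most $\epsilon/(3N)$. Over $N$ rounds this gives a factor $e^{\pm\epsilon/2}$.

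The two laws differ in total variation by at most $N\delta\zeta/2=\epsilon/8$. Under (2), the final decision disagrees with $Y$ with probability at most $e^{-N\delta^2/2}\le\epsilon/2$. Hence $|G-g|\le\epsilon$. Since $|g-F|\le\epsilon$, the lemma follows. ∎

### A.3 Proof of Lemma 2

Put $\eta=\zeta/(6L)$. A *hard graph* routes deterministically by tests $\ell(x)>0$, where $\ell$ is affine.

**Step 1: a small mixture of hard graphs.** Let $z_v=w_v^\top x+b_v$ be the logits of $F$. For a vector of thresholds $\xi$, let $\phi(z,\xi)\in\{0,1\}$ be the outcome when each node $v$ takes its first edge exactly if $z_v>\xi_v$. For independent logistic thresholds, $\mathbb E_\xi\phi(z,\xi)=F(x)$.

On $r$ threshold vectors, the functions $\phi(z,\cdot)$ realize at most $(r+1)^s$ patterns. We can therefore fix $r=\mathrm{poly}(s/\eta)$ vectors $\xi^1,\dots,\xi^r$ on which the empirical mean of $\phi(z,\cdot)$ is within $\eta$ of the true mean, for every real vector $z$.

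Let $B=\lceil sr/\eta\rceil$. Draw $\nu$ uniformly from $\{i\eta/(sB):1\le i\le B\}$ and, independently, $\tau$ uniformly from $[-1,1]$. Define
$$
\hat F(x)=\frac1r\sum_{i=1}^r\phi(z+\nu\mathbf 1,\xi^i),\qquad H(x)=\mathbf 1[\mu(\hat F(x))>\tau].
$$
Shifting all logits by $\nu$ changes the acceptance probability by at most $s\nu/4\le\eta$. Thus $|\hat F-F|\le2\eta$, and
$$
|\mathbb E[2H(x)-1]-\mu(F(x))|\le2L\eta. \tag{3}
$$
Running the $r$ copies in series with a counter computes $H$ by a hard graph of size $O(sr^2)$. At most $B(r+2)$ distinct hard graphs arise.

Fix $x$. Each of the at most $sr$ quantities $z_v+\nu-\xi^i_v$ has absolute value below $\eta/(2sB)$ for at most one $\nu$. Clip the constant term of each test to $[-2R,2R]$, which preserves its sign on $\mathcal X$, and divide the test by $12R$. All tests now satisfy $|\ell|\le1/4$ on $\mathcal X$. For each $x$, with probability at least $1-\eta$, they all satisfy
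$$
|\ell(x)|\ge\gamma:=\eta/(24RsB). \tag{4}
$$

**Step 2: a gadget that works from any initial state.** Take a register $\omega\in\mathbb Z_M$ and a spare bit $c$. Let $I$ be an arc of length $M/Q$, where $Q$ divides $M$. Let $W\subseteq\mathbb Z_M$, let $U$ be a permutation of $\mathbb Z_M$, and let $\iota$ be an involution acting on other registers. Define two operations:

- $\mathsf A$: flip $c$ if $\omega\in I$.
- $\mathsf B$: apply $U$ to $\omega$; apply $\iota$ if $c=1$ and $\omega\in W$; apply $U^{-1}$ to $\omega$.

The sequence $\mathsf{ABAB}$ restores $\omega$ and $c$. Its net effect is $\iota$ if $\omega\in I$ and $U\omega\in W$, and the identity otherwise.

Repeat this sequence $Q$ times, adding $M/Q$ to $\omega$ after each repetition. Exactly one repetition starts with $\omega\in I$. The resulting *gadget* restores $\omega$ and $c$ from any initial values. It applies $\iota$ if $U(I)\subseteq W$, and it does nothing if $U(I)\cap W=\emptyset$.

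To evaluate a test $\ell$, take $Q=\lceil1/\gamma\rceil$, $M$ a multiple of $2Q$, $I=[0,M/Q)$ and $W=[0,M/2)$. Let $U$ be the shift by $\lfloor M\ell(x)\rfloor$. Under (4), the gadget applies $\iota$ exactly when $\ell(x)>0$. One further unconditional application of $\iota$ handles the negated test.

**Step 3: evaluating $H$ reversibly.** A *dart* of the hard graph is an edge together with one of its endpoints. Let $D$ be the number of darts, and add dummy darts $d_1,\dots,d_D$ at the accepting sink. Let $\rho$ permute the darts at each node cyclically, with $\rho(d_i)=d_{i+1}$ for $i<D$.

On input $x$, each internal node selects one outgoing edge. Let $\iota_x$ swap the two darts of every selected edge, and put $\pi_x=\rho\circ\iota_x$. Under (4), Step 2 implements $\iota_x$ with one gadget per edge. It therefore implements $\pi_x$ and $\pi_x^{-1}$.

The selected edges form a forest with one sink in each component. Multiplying a permutation by a transposition of points in different cycles merges those cycles. Adding the selected edges one at a time shows that the cycles of $\pi_x$ are the dart sets of the components.

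Let $d_0$ be a dart at the root. If $H(x)=0$, its orbit never reaches $d_1$. If $H(x)=1$, the orbit reaches $d_1$ before any other dummy, hence within $D$ steps, and the orbit has length greater than $D$. Therefore
$$
H(x)=\sum_{t=1}^D\mathbf 1[\pi_x^t(d_0)=d_1].
$$
Identify the darts with $\mathbb Z_{2D}$. For each $t\le D$, run the gadget on this second register, with a second spare bit. Use $I=\{d_0\}$, $W=\{d_1\}$ and $U=\pi_x^t$, and let the involution negate an output sign $o$.

This gives a program on
$$
\Omega=\mathbb Z_M\times\mathbb Z_{2D}\times\{0,1\}^2\times\{\pm1\}
$$
that, under (4), multiplies $o$ by $(-1)^{H(x)}$ from every initial state. It has at most $J=n^{O(1)}$ instructions, where $J$ does not depend on $M$. Each instruction is a fixed permutation of $\Omega$ or a shift of the first register by $\pm\lfloor M\ell(x)\rfloor$. The first register changes only through unconditional shifts, and it is read only through membership in arcs.

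**Step 4: replacing shifts by weak gates.** Choose $\kappa\le\min\{\delta,\eta/(6J^2)\}$ such that $1/\kappa=n^{O(1)}$ is a multiple of $2Q$. Set $M=\kappa^{-3}$. Replace each shift by $\pm\lfloor M\ell(x)\rfloor$ with $\kappa^{-4}$ unit steps. Each step goes up with probability $\sigma(\pm2\kappa\ell(x))$ and down otherwise.

The displacement has mean $\pm\kappa^{-4}\tanh(\kappa\ell(x))$ and standard deviation at most $\kappa^{-2}$. Its expected distance from the intended shift is at most $\kappa^{-2}+\kappa^{-1}+1\le3\kappa M$.

Run the exact and modified programs from the same state, with the first register uniform. In the exact run, that register stays uniform and is independent of the accumulated error $e$. An arc test therefore differs between the runs with probability at most $2\mathbb E|e|/M\le6J\kappa$. With probability at least $1-6J^2\kappa\ge1-\eta$, all arc tests agree, and then so do the output signs.

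**Step 5: the coin.** Using constant gates, draw $H$ and an initial state. The sign $o$ has mean $-\delta$, and the other registers are independent and uniform. Run the modified program and output $o$.

For every $x$ and $H$, each step is a mixture of permutations of $\Omega$, so it is doubly stochastic. This holds even when (4) fails.

The initial law is a mixture of the uniform law, with weight $1-\delta$, and the uniform law conditioned on $o=-1$, with weight $\delta$. The first part stays uniform and contributes mean zero. The second outputs $2H(x)-1$ except with probability $2\eta$. By (3), the mean of the coin is within $\delta(2L+4)\eta\le\delta\zeta$ of $\delta\mu(F(x))$.

Given $H$, every state initially has probability between $(1-\delta)/|\Omega|$ and $(1+\delta)/|\Omega|$. Doubly stochastic steps preserve these bounds. Every nonconstant gate probability lies between $(1-\delta/4)/2$ and $(1+\delta/4)/2$. Each edge therefore has spread at most
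$$
\ln\frac{1+\delta}{1-\delta}+\ln\frac{1+\delta/4}{1-\delta/4}\le3\delta.
$$
The numbers of hard graphs, steps and states are all $n^{O(1)}$, and the scale is at most $\kappa\le\delta$. ∎

### A.4 Proof of Lemma 3

Say that a coin has *leak* at most $\lambda$ if $\Pr_x[S\mid o]$ has spread at most $\lambda|S|$ for every edge set $S$ and outcome $o$. A single gate has leak zero.

**Composition.** Suppose a coin makes input-independent random choices and calls other coins of leak at most $\lambda$. Its *transcript* lists its choices and the outcomes of its calls. If every transcript probability has spread at most $\lambda'$, then the coin has leak at most $\lambda+2\lambda'$.

To see this, sum over the transcripts $t$ that produce $o$:
$$
\Pr_x[S\mid o]=\frac{\sum_t\Pr_x[t]\,\Pr_x[S\mid t]}{\sum_t\Pr_x[t]}.
$$
Given $t$, the calls are independent and use disjoint sets of edges. So $\Pr_x[S\mid t]$ has spread at most $\lambda|S|$, and the claim follows.

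**Boosting.** Let $\Gamma,\Lambda$ be positive integers, and suppose a coin has mean $b=b(x)$ with $|\Gamma b|\le2\delta$. Add up its outcomes until the sum reaches $\pm\Gamma\Lambda$ or $\Gamma^2\Lambda$ tosses have been made. If the final sum is $j$, output a sign of mean $j/(\Gamma\Lambda)$.

Let $\tau$ be the number of tosses. By Wald's identity, the new mean is $\Gamma b\,\mathbb E\tau/(\Gamma^2\Lambda)$. The total drift is at most $\Gamma\Lambda/2$, so the maximal Hoeffding inequality bounds the probability of stopping early by $2e^{-\Lambda/8}$. The new mean is thus within $4\delta e^{-\Lambda/8}$ of $\Gamma b$.

A transcript with $t$ tosses and sum $j$ has probability equal to a constant times
$$
(1-b^2)^{t/2}\Big(\frac{1+b}{1-b}\Big)^{j/2}.
$$
The logarithm of this expression has absolute value at most $tb^2+2|jb|\le5\Lambda\delta$. Boosting therefore increases the leak by $O(\Lambda\delta)$. It multiplies the size by $\mathrm{poly}(\Gamma,\Lambda)$.

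**A shallow circuit.** Consider arithmetic circuits with inputs $1$ and $w_v^\top x/R$, and with gates
$$
u=\sum_{i=1}^m c_iu_iu_i',\qquad\sum_i|c_i|\le m,
$$
in which all values lie in $[-1,1]$ on $\mathcal X$. We claim that such a circuit approximates $\mu(F)$ within $\zeta/2$, with $m=n^{O(1)}$ and depth $D=O(\log n)$.

The Chebyshev identities $T_{2i}=2T_i^2-1$ and $T_{2i+1}=2T_iT_{i+1}-T_1$ compute $T_0,\dots,T_r$ in depth $O(\log r)$. A polynomial bounded by $1$ on $[-1,1]$ has Chebyshev coefficients of magnitude at most $2$. Hence Bernstein polynomials of degree $r=n^{O(1)}$ have circuits of the required form.

Use them to approximate every gate probability of $F$ within $\zeta/(4sL)$, by a value in $[0,1]$. These values define a stochastic $s\times s$ matrix with absorbing sinks. Squaring it $\lceil\log_2s\rceil$ times gives $F$ within $\zeta/(4L)$. Finally, apply a Bernstein approximation of $\mu$ with error $\zeta/4$, after extending $\mu$ by a constant to $[-1,0]$. This proves the claim.

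**From the circuit to a coin.** Put $e_*=\frac\zeta4(4m)^{-D}$. Choose integers $\Lambda=O(\log^2n)$ and $\Gamma_0=n^{O(\log n)}$ with $4e^{-\Lambda/8}\le e_*$ and $\Gamma_0^{-2}\le e_*$. For each value $u$ at depth $i$, we build a coin of mean $\delta\tilde u$ with
$$
|\tilde u-u|\le e_i:=2e_*(4m)^i.
$$

For the constant input, use a constant gate. For any other input $u$, boost the gate $\sigma(2\delta u/\Gamma_0)$ with $\Gamma=\Gamma_0$. That gate has mean $\tanh(\delta u/\Gamma_0)$, so the error is at most $e_0$.

For a circuit gate at depth $i+1$, choose an index $j$ with probability $|c_j|/m$. Output $\mathrm{sgn}(c_j)$ times the product of independent coins for $u_j$ and $u_j'$. With the remaining probability, output a uniform sign. For $\Gamma=m/\delta$, the mean $b$ of this coin satisfies
$$
|\Gamma b-\delta u|\le3me_i\delta\le\delta.
$$
Boosting it gives error at most $3me_i+e_*\le e_{i+1}$.

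The transcripts of the product step have spread $O(\delta)$. Each level therefore adds $O(\Lambda\delta)$ to the leak, for a total of $O(\delta\log^3n)$. The input coins have size $n^{O(\log n)}$, and each of the $D$ levels multiplies the size by $n^{O(1)}$. The final error is $e_D+\zeta/2=\zeta$, and the scale is at most $2\delta$. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Use the counter graph of Lemma 1, with $L=1/\epsilon$.

For $k=1$, take $\delta=\epsilon/6$ and the coins of Lemma 2. The probability of an edge is the probability of entering its copy of a coin, times the probability of the edge within that coin. By Lemma 1, the first factor has the form (1) with tolerance $\epsilon/2$. The second is within $e^{\pm\epsilon/2}$ of a constant. This proves (1), and the size is $n^{O(1)}$.

For general $k$, take $1/\delta=\lceil Cn^3\rceil$ and the coins of Lemma 3. For a large constant $C$, their leak is at most $\epsilon/(2k)$. Summing over the outcome sequences $b$ of the counter gives
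$$
p_S(x)=\sum_b\Pr_x[b]\,\Pr_x[S\mid b].
$$
For $|S|\le k$, the second factor has spread at most $\epsilon/2$. The first is $e^{\pm\epsilon/2}$ times (2). This proves (1), and the size is $n^{O(\log n)}$. ∎

**Corollary 1(a).** Both $g$ and $1-g$ are $(\mathrm{DP}(F)/r)$-balanced. Take expectations in (1).

**Corollary 1(b).** We first approximate $f$ by a graph $F$. Evaluate the network depth first, keeping one index and one rounded accumulator per layer. Recompute each unit whenever it is needed. Whenever an input $x_i$ is needed, estimate it afresh by counting outcomes of the gate $\sigma(x_i)$. Accept with probability equal to the computed output.

We may assume $m\ge2$. The values, the amplification of errors, and the number of input requests are all at most $m^{O(h)}$. By Hoeffding's inequality and a union bound, $(m/\epsilon)^{O(h)}$ precision levels and tosses per request give $|F-f|\le\epsilon^2/2$. The state consists of $O(h)$ numbers, each with $(m/\epsilon)^{O(h)}$ possible values. So $F$ has size $(m/\epsilon)^{O(h^2)}$ and scale at most $1$.

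If $\mathrm{DP}(f)=0$, then $\mathrm{DP}(F)\le\epsilon^2$. Apply Theorem 1 and part (a). ∎

### A.6 Proof of Theorem 2

We first show that if every interval of a matrix product is nearly constant, then each interval has a very accurate approximation of low degree. Inequalities between matrices are entrywise. For an interval $I$, let $M_I$ be the ordered product of the $M_t$ with $t\in I$. The empty product is the identity.

**Lemma 4 (Degree Reduction).** *Let $M_1,\dots,M_T$ be matrices of polynomials of degree at most $r$, nonnegative on $\mathcal X$. Let $0<\kappa\le1$. Suppose each $M_I$ differs from some constant matrix by at most $\kappa M_I$ on $\mathcal X$. Then for every $j\ge0$ and interval $I$, there is a polynomial matrix $A_I$ of degree at most $4^jr$ such that, on $\mathcal X$,*
$$
|M_I-A_I|\le\theta_j|I|\,M_I,\qquad\theta_j=\kappa\big(10\kappa\lceil\log_2T\rceil\big)^j.
$$

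*Proof.* The constant matrices give the case $j=0$. Assume the claim for $j$, and write $\theta=\theta_j$. For $|I|\le1$, take $A_I=M_I$. For other intervals, switch to the constant approximation whenever its bound is better. Then $E_I=M_I-A_I$ satisfies
$$
|E_I|\le\min\{\kappa,\theta|I|\}\,M_I.
$$

Fix $I$ and halve it recursively. For an interval $J$ in this recursion with halves $J_1,J_2$, put $C_J=A_{J_1}A_{J_2}-A_J$. Expanding gives
$$
E_J=C_J-E_{J_1}E_{J_2}+E_{J_1}M_{J_2}+M_{J_1}E_{J_2}. \tag{5}
$$
In particular, $|C_J|\le3\theta|J|M_J$.

Let $J^-$ and $J^+$ be the parts of $I$ before and after $J$. Since $E$ vanishes on singletons, unrolling (5) gives
$$
E_I=\sum_JM_{J^-}\big(C_J-E_{J_1}E_{J_2}\big)M_{J^+},
$$
where $J$ ranges over the intervals that are split. Define
$$
A_I'=A_I+\sum_JA_{J^-}C_JA_{J^+},
$$
which has degree at most $4^{j+1}r$.

In the term for $J$, replacing $M_{J^\pm}$ by $A_{J^\pm}$ costs at most $3\kappa M_{J^-}|C_J|M_{J^+}\le9\kappa\theta|J|M_I$. Dropping $E_{J_1}E_{J_2}$ costs at most $\kappa\theta|J|M_I$. Finally, $\sum_J|J|\le|I|\lceil\log_2T\rceil$. Hence $|M_I-A_I'|\le\theta_{j+1}|I|M_I$. ∎

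We now prove the theorem, with $\mathcal X=\{x_0,\dots,x_K\}$. Put $\tau=\lfloor(\log_2K)/5\rfloor$. Suppose $G$ is $(2,\epsilon)$-fair, has accuracy above $1/2+5\epsilon$, and has height $T\le\epsilon^{-\tau}$. Since $K$ is large, $\epsilon$ is smaller than any constant we need.

**Step 1: a Markov chain.** The *level* of an internal node is the length of the longest path to it from the root. Give the sinks level $T$. Let $Z_t$ be the first node on the walk with level at least $t$.

Then $Z_0,\dots,Z_T$ is a Markov chain. At step $t$, nodes of level $t-1$ apply their gates and all others stay in place. Let $\Pi_t(x)$ be the transition matrix, restricted to states of positive probability. These states do not depend on $x$.

For $0\le t'\le t$, consider the functions
$$
q(x)=\Pr_x[Z_{t'}=u,\ Z_t=v]=\Pi_{(0,t']}(\mathrm{root},u)\;\Pi_{(t',t]}(u,v). \tag{6}
$$
For $t\ge1$, the event $Z_t=v$ is a disjoint union over the edges that enter $v$ from levels below $t$. Each $q$ is therefore a sum of functions $p_S$ with $|S|\le2$, so it is $\epsilon$-balanced.

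If every $q$ had spread at most $10\epsilon$, so would $G$. Its accuracy in each group would then be at most $1/2+5\epsilon$. So there is a first time $t^*$ at which some function $q^*$ of the form (6), with $t=t^*$, has spread above $10\epsilon$.

**Step 2: $q^*$ needs degree $K$.** Let $Q=\max q^*$. Two points of the same parity lie in groups that share their other point. By balance, their values differ by at most $2(e^\epsilon-1)Q\le2.1\epsilon Q$. On the other hand, $\max q^*-\min q^*\ge9\epsilon Q$.

The values at even points are thus separated from those at odd points by a gap of at least $4\epsilon Q$. Any polynomial within $\epsilon Q$ of $q^*$ on $\mathcal X$ crosses the middle of this gap $K$ times. Its degree is at least $K$.

**Step 3: the gates up to time $t^*$ are weak.** Let $u$ have level below $t^*$, and let $\psi(x)$ be either of its branching probabilities. The probability of visiting $u$ has spread at most $10\epsilon$, and its product with $\psi$ is $\epsilon$-balanced. So $\psi$ is $11\epsilon$-balanced.

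Since $\psi$ is monotone, its extremes are at $x_0$ and $x_K$. Comparing the groups $\{x_0,x_1\}$ and $\{x_K,x_1\}$ gives
$$
\min\psi\ge(2e^{-11\epsilon}-1)\max\psi.
$$
Thus $\psi$ has spread at most $23\epsilon$. This holds for both branches, so the logit of the gate varies by at most $46\epsilon$ on $\mathcal X$.

By (6) and the choice of $t^*$, the entries of $\Pi_I$ have spread at most $20\epsilon$ for intervals ending before $t^*$. They therefore have spread at most $43\epsilon$ for all $I\subseteq[1,t^*]$.

**Step 4: $q^*$ has a low-degree approximation.** For real $b$ and complex $|z|\le1/2$,
$$
\Big|\frac{\sigma(b)}{\sigma(b+z)}\Big|=\big|1+(1-\sigma(b))(e^{-z}-1)\big|\ge\frac13.
$$
By Cauchy's estimate, the degree-$r$ Taylor polynomial of each $\psi$ at $x_0$ has relative error at most $12(92\epsilon)^{r+1}$ on $\mathcal X$. For $r=2\tau+3$, this is at most $12\epsilon^2/T$.

Substitute these polynomials into $\Pi_t$ to obtain $M_t$, for $t\le t^*$. These matrices are nonnegative on $\mathcal X$, and each $M_I$ is within relative error $\epsilon/10$ of $\Pi_I$. Lemma 4 applies with $\kappa=50\epsilon$ and the constant matrices $M_I(x_0)$.

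We have $\log_2T\le\tau\log_2(1/\epsilon)$ and $\tau\le\epsilon^{-1/3}$. Hence $10\kappa\lceil\log_2T\rceil\le\sqrt\epsilon$. For $j=2\tau+2$, the relative error in Lemma 4 is at most $T\kappa\epsilon^{\tau+1}\le\epsilon/10$.

Multiplying the approximations of the two factors in (6) gives a polynomial within $\epsilon Q$ of $q^*$. Its degree is at most
$$
2\cdot4^{2\tau+2}(2\tau+3)\le32K^{4/5}(2\tau+3)<K.
$$
This contradicts Step 2 and proves the lower bound.

**Upper bounds.** A binary search tree with $K$ gates and scale $O(K\log(K/\epsilon))$ predicts every label with error at most $(\epsilon/3)^2$. Its parity gap is at most the same quantity. Theorem 1 and Corollary 1(a), applied with $\epsilon/3$, give $(k,\epsilon)$-fair graphs of the stated sizes with accuracy at least $1-\epsilon$. ∎

### A.7 Proof of Theorem 3

**(a)** Let the root have gate $\sigma(R(a-1/2))$. Let its two children accept with probabilities $\sigma(Rz)$ and $\sigma(-Rz)$. Since $z$ is symmetric, each group is accepted with probability $1/2$. The error is $O(1/R)$. Take $R$ to be a large multiple of $1/\epsilon$, and apply Theorem 1 and Corollary 1(a) with $\epsilon/4$.

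**(b)** Let $\varphi$ be the density of $z$, which is at most $0.6$. For a complete path $\pi$, its probability $p_\pi(a,z)$ is a product of sigmoids. It is therefore log-concave on all of $\mathbb R^2$. For $a\in\{0,\frac12,1\}$, put $q_a(\pi)=\int p_\pi(a,z)\varphi(z)\,dz$. Each $q_a$ is a probability distribution on paths.

Let $\psi(z)$ be $z$ clipped to $[-\sqrt\epsilon,\sqrt\epsilon]$. For $a\in\{0,1\}$, let $m_a(\pi)=\mathbb E[\psi(z)\mid\pi,a]$, and put $\Delta=m_1-m_0$.

Fix $\pi$ and $\lambda\in\mathbb R$. Define $f_0=p_\pi(0,\cdot)\,e^{-\lambda\psi}\varphi$ and $f_1=p_\pi(1,\cdot)\,e^{\lambda\psi}\varphi$. For $z=(u+v)/2$, log-concavity and the Lipschitz bound on $\psi$ give
$$
\sqrt{f_0(u)f_1(v)}\le p_\pi(\tfrac12,z)\,\varphi(z)\,e^{|\lambda||u-v|/2-(u-v)^2/8}\le p_\pi(\tfrac12,z)\,\varphi(z)\,e^{\lambda^2/2}.
$$
The Prékopa–Leindler and Jensen inequalities now give $q_{1/2}\,e^{\lambda^2/2}\ge\sqrt{q_0q_1}\,e^{\lambda\Delta/2}$. Choosing $\lambda=\Delta/2$ yields
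$$
q_{1/2}\ge\sqrt{q_0q_1}\;e^{\Delta^2/8}.
$$

Let $\bar q=(q_0+q_1)/2$. Path fairness gives $\sqrt{q_0q_1}\ge\bar q/\cosh(\epsilon/2)\ge\bar q\,e^{-\epsilon^2/8}$. Summing over paths, we get $\sum\bar q\,e^{\Delta^2/8}\le e^{\epsilon^2/8}$. By Jensen's inequality, $\sum\bar q\,|\Delta|\le\epsilon$.

Path fairness also gives $|q_1-q_0|\le\epsilon\bar q$. Let $o(\pi)=\pm1$ be the decision. Since $|m_a|\le\sqrt\epsilon$,
$$
\mathbb E[o\,(2a-1)\psi(z)]=\frac12\sum_\pi o\Big(\bar q\Delta+\frac{q_1-q_0}2(m_0+m_1)\Big)\le\frac{\epsilon+\epsilon^{3/2}}2.
$$
Moreover, $\mathbb E|\mathrm{sgn}(z)-\psi(z)/\sqrt\epsilon|\le0.6\sqrt\epsilon$. Therefore
$$
2\cdot\mathrm{accuracy}-1=\mathbb E[o\,(2a-1)\,\mathrm{sgn}(z)]\le0.6\sqrt\epsilon+\frac{\sqrt\epsilon+\epsilon}2\le2\sqrt\epsilon.
$$

**(c)** We show, in topological order, that no gate depends on $a$. Suppose this holds for all gates before $v$. The probability of reaching $v$ is then a positive function of $z$ alone. If the gate at $v$ had a nonzero coefficient on $a$, its first edge would be strictly more likely for one fixed group at every $z$. That would contradict exact balance.

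The decision thus depends on the input only through $z$. The label is uniform and independent of $z$, so the accuracy is $1/2$. ∎
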